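\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,enumerate}
\usepackage[a4paper,margin=2.2cm]{geometry}

\newcommand{\IC}{\mathbb C}
\newcommand{\IF}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\tN}{\widetilde{\mathcal N}}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

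\title[Subfactors generated by polynomials]{Subfactors generated by polynomials\\ in atomless free random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Free probability, conditional expectation, Jones index, quasi-normalizer, Stallings graph}
\subjclass[2020]{Primary: 46L54. Secondary: 46L37, 46L10.}

\begin{document}

\begin{abstract}
Let $\cM$ be the von Neumann algebra generated by finitely many free bounded self-adjoint random variables with atomless distributions. We consider the subalgebra $\cN$ generated by finitely many self-adjoint polynomials in these variables which do not all commute. We prove that $\cN$ is an irreducible non-amenable subfactor, and that the Jones index of $\cN$ in its quasi-normalizer is at most the number $r$ of suffixes of the monomials involved. In particular $[\cM:\cN]$ is either at most $r$ or infinite. These are counterparts of the theorems of Schreier and Greenberg on finitely generated subgroups of free groups. The main tool is a Hilbert space version of the Stallings core graph, which exists in every tracial free product. Examples show that finiteness, polynomiality and the absence of atoms are all needed. An appendix treats ranks of polynomial matrices with operator coefficients.
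\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Outline}

Voiculescu modelled free independence on free products of groups \cite{VDN}, and many facts about free groups have since found counterparts for free random variables. Here we are concerned with the theory of finitely generated subgroups. Schreier \cite{Schreier} showed that a nontrivial finitely generated normal subgroup of a free group has finite index. Karrass and Solitar \cite{KS} extended this to finitely generated subgroups which contain a nontrivial normal subgroup, and Baumslag \cite{Baumslag} to free products. By work of Greenberg \cite{Greenberg}, every nontrivial finitely generated subgroup of a free group has finite index in its commensurator. In the language of Stallings \cite{Stallings} the reason is that the coset graph consists of a finite core with trees attached.

In free probability the role of a finitely generated subgroup is played by the von Neumann algebra $\cN=W^*(P_1,\dots,P_k)$ generated by finitely many polynomials in free variables. It is the range of the conditional expectation given $P_1,\dots,P_k$. Lehner and Szpojankowski \cite{LS} developed a calculus for this conditional expectation in the case where the $P_l$ are some of the variables themselves. Two of its ingredients are Voiculescu's derivations $\nabla_i$ and the finite set of suffixes of a polynomial, from which linearizations are built. Conditioning on a single polynomial is studied in \cite{FNS,CLS}.

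For several non-commuting polynomials little seems to be known about $\cN$. The weak closure can contain many more polynomials than the algebra generated by the $P_l$ (Section~\ref{ex:lie}). Finite generation as a von Neumann algebra is of no help either: by the recent isomorphism theorem for free group factors \cite{OpenAI}, Schreier's theorem fails for subfactors with two generators (Section~\ref{ex:circ}). We show that for \emph{polynomial} generators the classical theorems hold, and that the suffixes give an explicit bound.

\begin{assumption}\label{ass}
The von Neumann algebra $\cM$, with faithful normal tracial state $\varphi$, is generated by free bounded self-adjoint variables $x_1,\dots,x_n$, $n\ge2$, whose distributions have no atoms. The subalgebra $\cN$ is generated by self-adjoint polynomials $P_1,\dots,P_k$ in $x_1,\dots,x_n$. We write $\Sigma$ for the set of suffixes of their monomials, including $1$ and the monomials themselves, and put $r=|\Sigma|$.
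\end{assumption}

No regularity of the distributions is required; they may be singular. The \emph{one-sided quasi-normalizer} \cite{FGS} of $\cN$ is the set
\[
\tN=\{y\in\cM \mid \cN y\subseteq y_1\cN+\dots+y_m\cN\text{ for some }m\text{ and }y_1,\dots,y_m\in\cM\}.
\]
It contains the normalizer of $\cN$ and every extension of finite index.

\begin{theorem}[Polynomial subfactors]\label{thm:main}
Under Assumption~\ref{ass}, suppose that $P_1,\dots,P_k$ do not all commute.
\begin{enumerate}[(i)]
\item $\cN$ is a non-amenable $\mathrm{II}_1$ factor and $\cN'\cap\cM=\IC$.
\item $\tN$ is a subfactor of $\cM$ and
\[
[\tN:\cN]\le r .
\]
\item Either $[\cM:\cN]\le r$, or the index is infinite and $L^2(\cM)$ contains the coarse bimodule $L^2(\cN)\otimes L^2(\cN)$.
\end{enumerate}
\end{theorem}

For example, a single non-normal polynomial in $x_1,\dots,x_n$ always generates an irreducible non-amenable subfactor. Here are some further consequences.

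\begin{corollary}\label{cor:main}
Keep the hypotheses of Theorem~\ref{thm:main} and let $\cB\subseteq\cM$ be any von Neumann subalgebra.
\begin{enumerate}[(i)]
\item If $\cN\subseteq\cB$ and there is $\varepsilon>0$ with $\E_\cN[y]\ge\varepsilon y$ for all positive $y\in\cB$, then this holds with $\varepsilon=1/r$.
\item If $\cN$ and $\cB$ are finitely generated right modules over $\cN\cap\cB$, then $[\cN\vee\cB:\cN]\le r$.
\item A unitary $u\in\cM$ with $u\cN u^*\subseteq\cN$ normalizes $\cN$. The normalizer of $\cN$ modulo the unitary group of $\cN$ has at most $r$ elements.
\end{enumerate}
\end{corollary}

The closest earlier results that we know concern particular subalgebras. Normalizers and quasi-normalizers of diffuse free factors are controlled in \cite{Popa,IPP}. The generator and radial subalgebras of a free group factor are maximal amenable \cite{Popa,CFRW}, and Shlyakhtenko \cite{Shlyakhtenko} recently found free complements for the radial subalgebra and for those of maximal cyclic subgroups. Dabrowski \cite{Dabrowski} proved that at least two variables with finite free Fisher information generate a factor without property $\Gamma$. That hypothesis fails for many tuples of polynomials, and the result does not address their position in $\cM$.

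\subsection{The core of a subalgebra}

Our substitute for the Stallings graph is the right $\cN$-module
\[
C=\overline{\spn}\,\Sigma\cN\subseteq L^2(\cM),\qquad \dim_\cN C\le r,
\]
which we call the \emph{core}. It makes sense in any free product. There a monomial is a product $a_1\cdots a_m$ of elements of the factors, and its suffixes are the products $a_j\cdots a_m$ together with $1$.

\begin{theorem}[Schreier alternative]\label{thm:schreier}
Let $\cM=\cM_1*\dots*\cM_n$, $n\ge2$, be a free product of tracial von Neumann algebras $\cM_i\neq\IC$. Let $\cN$ be generated by finitely many self-adjoint finite sums of monomials, having $r$ suffixes in total. Then at least one of the following holds.
\begin{enumerate}[(a)]
\item $C=L^2(\cM)$, and hence $\dim_\cN L^2(\cM)\le r$.
\item $L^2(\cM)$ contains a nonzero $\cN$-bimodule $Y\otimes Z$, where $Y$ is a left and $Z$ a right $\cN$-module.
\end{enumerate}
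If $\cN$ contains a diffuse von Neumann subalgebra whose one-sided quasi-normalizer is dense in $L^2(\cM)$, then (a) holds.
\end{theorem}

This covers finitely many elements of the group algebra of any nontrivial free product of groups. To control the quasi-normalizer when it is not dense we need a finer result.

\begin{theorem}[Finite modules embed into the core]\label{thm:core}
Under Assumption~\ref{ass}, let $Q$ be a self-adjoint polynomial which involves at least two of the variables. There is a nonzero polynomial $q$ in one of the variables, depending only on $Q$, with the following property. If $X\subseteq L^2(\cM)$ is a closed right $\cN$-module with $QX\subseteq X$ and $\dim_\cN X<\infty$, then
\[
qX\subseteq C,\qquad\text{and therefore}\qquad \dim_\cN X\le\dim_\cN C\le r .
\]
\end{theorem}

Note that $Q$ need not belong to $\cN$. The proofs proceed in four stages.
\begin{enumerate}[(i)]
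\item The derivations $\nabla_i$ are commutators with projections. This identifies the orthogonal complement of the core as a sum of copies of the free product space, the analogue of the attached trees (Section~\ref{sec:core}).
\item A finite module which reaches into these trees produces square integrable functions $(Q-\lambda)^{-1}y$ with $\lambda$ in the spectrum. Factorization in the free algebra shows that they are polynomials (Section~\ref{sec:finite}).
\item An element commuting with $\cN$ annihilates a certain rational function on $\cM\otimes\cM^{\mathrm{op}}$, and this function is invertible (Section~\ref{sec:irr}).
\item A first exit decomposition shows that a hypertrace for $\cN$ would live on a finitely generated module over an abelian algebra (Section~\ref{sec:amen}).
\end{enumerate}
Section~\ref{sec:prelim} fixes notation and states the results we quote. Section~\ref{sec:ex} contains examples, and Appendix~\ref{app} proves the rank lemma used in the third stage.

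\begin{remark}
\begin{enumerate}[(i)]
\item[]
\item Finite rank commutators are a well established tool for free groups and free variables; see Linnell \cite{Linnell} and the rationality criteria \cite{DR,Yin}. Proposition~\ref{prop:trees} is a Wold decomposition in the spirit of Popescu \cite{Popescu}. Section~\ref{sec:amen} uses the method of central states of Boutonnet and Carderi \cite{BC} and Ozawa \cite{Ozawa}, and the idea of finitely correlated representations \cite{DKS}.
\item We do not claim that the bound $r$ is optimal, and we give no procedure for deciding which alternative of Theorem~\ref{thm:main}(iii) holds. For general elements of free group algebras we prove only Theorem~\ref{thm:schreier}.
\end{enumerate}
\end{remark}

\section{Preliminaries}\label{sec:prelim}

\subsection{Free products}

Let $(\cM,\varphi)=\cM_1*\dots*\cM_n$ be as in Theorem~\ref{thm:schreier}. Under Assumption~\ref{ass} we take $\cM_i=W^*(x_i)$. All subalgebras are unital. Put $H=L^2(\cM)$, $H_i=L^2(\cM_i)$ and $\mathring H_i=H_i\ominus\IC1$, so that
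\[
H=\IC1\oplus\bigoplus_{m\ge1}\ \bigoplus_{i_1\ne i_2\ne\dots\ne i_m}\mathring H_{i_1}\otimes\dots\otimes\mathring H_{i_m}.
\]
Let $e$ be the projection onto $\IC1$. Let $\Pi_i$ and $\Pi_i'$ be the projections onto the summands with $i_1=i$ and with $i_m=i$, respectively. We write $\Pi_i^\perp=1-\Pi_i$ and $F_i=(1-\Pi_i')H$. Multiplication gives a unitary identification of left $\cM_i$-modules
\begin{equation}\label{eq:split}
H=H_i\otimes\Pi_i^\perp H .
\end{equation}
Pairing the first leg of $\eta\in H$ with $h\in\cM_i$ yields the vector $\Pi_i^\perp(h^*\eta)$. In particular
\begin{equation}\label{eq:toeplitz}
\Pi_i^\perp h\,\Pi_i^\perp=\varphi(h)\Pi_i^\perp,\qquad h\in\cM_i .
\end{equation}

\subsection{Derivations}

Following \cite{Voiculescu,LS}, let $\nabla_i$ be the derivation from the algebraic free product to its tensor square with $\nabla_ia=\delta_{ij}(a\otimes1-1\otimes a)$ for $a\in\cM_j$.

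\begin{lemma}
If $\nabla_iy=\sum u\otimes v$, then for all $\eta\in H$
\begin{align}
\Pi_i'(y\eta)-y\,\Pi_i'\eta&=\sum u\,\varphi(v\eta),\label{eq:right}\\
\Pi_i(\eta y)-(\Pi_i\eta)\,y&=-\sum\varphi(\eta u)\,v.\label{eq:left}
\end{align}
\end{lemma}

\begin{proof}
Left multiplication by $a\in\cM_j$ preserves $H_j$, and on the remaining summands it does not change the last index. Hence it commutes with $\Pi_i'$ for $i\ne j$ and with $\Pi_j'+e$. Thus
\begin{equation}\label{eq:comm}
[\Pi_i',a]=\delta_{ij}[a,e],\qquad a\in\cM_j .
\end{equation}
This is \eqref{eq:right} for $y=a$, and the Leibniz rule gives the general case. Formula \eqref{eq:left} is the mirror image.
\end{proof}

\subsection{Modules}

A \emph{module} is a Hilbert space with a normal right action. The commutant of a module $X$ over $(\cN,\varphi)$ has a canonical trace $\Tr$, and $\dim_\cN X=\Tr(1)$. The dimension is additive, continuous along increasing unions, at most $1$ for cyclic modules, and preserved by bounded injective module maps with dense range. For $\mathrm{II}_1$ factors $\cN\subseteq\cB$ the index is $[\cB:\cN]=\dim_\cN L^2(\cB)$. By Pimsner and Popa \cite{PP}, its inverse is the best constant $\varepsilon$ with $\E_\cN[y]\ge\varepsilon y$ for all positive $y\in\cB$. Moreover, if the index is finite then $\cB=y_1\cN+\dots+y_m\cN$ for some $y_j\in\cB$.

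We shall often use that a compact operator commuting with a diffuse von Neumann algebra is zero. If $A$, $B$ are self-adjoint and $(A\otimes1)\xi=(1\otimes B)\xi$, then the two partial traces of the rank one operator $\langle\cdot,\xi\rangle\xi$ commute with $A$ and $B$, respectively. Consequently $\xi=0$ if $A$ has no eigenvectors.

The operators affiliated with a tracial von Neumann algebra form a topological algebra for convergence in measure, and $L^2$-convergence implies convergence in measure. Inverses are taken in this algebra. The rank of a matrix is the dimension of the closure of its range.

\subsection{Non-commutative polynomials}

Under Assumption~\ref{ass} let $\cP=\IC\langle x_1,\dots,x_n\rangle$, and let $\cP_{\le d}$ be the space of polynomials of degree at most $d$.

\begin{notation}
The nonconstant real orthonormal polynomials of $x_i$ are called \emph{letters of type $i$}. A \emph{reduced word} is a product of letters in which neighbours have different types; the empty word is $1$. The reduced words form a linear basis of $\cP$ and an orthonormal basis of $H$. In particular $\cP$ is a free algebra, and it is invariant under $\Pi_i$ and $\Pi_i'$.
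\end{notation}

If $\partial_iy=\sum u\otimes v$ is the free difference quotient, then
\begin{equation}\label{eq:partial}
\nabla_iy=\sum(ux_i\otimes v-u\otimes x_iv).
\end{equation}
A nonconstant polynomial is \emph{irreducible} if it is not a product of two nonconstant ones. The \emph{inner rank} of a matrix over $\cP$ is the least $m$ for which it is a product of a matrix with $m$ columns and a matrix with $m$ rows.

\begin{theorem}\label{thm:quoted}
Under Assumption~\ref{ass} the following hold.
\begin{enumerate}[(i)]
\item \textup{(Mai, Speicher and Yin \cite[Theorem~1.1 and the discussion after it]{MSY})} The rank over $\cM$ of a matrix over $\cP$ equals its inner rank. In particular nonzero polynomials are invertible as affiliated operators, and nonconstant self-adjoint polynomials have atomless distributions.
\item \textup{(Bergman \cite[Theorem~5.3]{Bergman})} The centralizer in $\cP$ of a nonconstant polynomial has the form $\IC[Q]$.
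\item \textup{(Vol\v ci\v c \cite[Theorem~3.2]{Volcic})} If $Q$ is nonconstant and its centralizer is $\IC[Q]$, then $Q-\lambda$ is irreducible for all but finitely many $\lambda\in\IC$.
\item \textup{(Cohn \cite[\S6.7]{Cohn})} Two non-commuting polynomials freely generate a free subalgebra.
\end{enumerate}
\end{theorem}

In \cite{MSY} part (i) is stated for square matrices. The rectangular case follows by adding zero rows or columns.

\section{The core and its complement}\label{sec:core}

This section takes place in the generality of Theorem~\ref{thm:schreier}. Denote by $\cN_0$ the unital algebra generated by the given generators of $\cN$.

\begin{lemma}\label{lem:stable}
We have $\Pi_i^\perp(\cM_iC)\subseteq C$. The projections $\Pi_i$ preserve $C$ and $C^\perp$, and on $C^\perp$ they commute with the right action of $\cN$.
\end{lemma}

\begin{proof}
Let $y\in\Sigma\cN_0$. By the Leibniz rule the right legs of $\nabla_iy$ lie in the span of $\Sigma\cN_0$. Hence \eqref{eq:left} gives
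\begin{equation}\label{eq:modC}
\Pi_i^\perp(\eta y)-(\Pi_i^\perp\eta)y\in C,\qquad\eta\in H.
\end{equation}
For $\eta=h\in\cM_i$ we have $(\Pi_i^\perp h)y=\varphi(h)y\in C$, which proves the first claim. The case $h=1$ shows that $\Pi_i$ preserves $C$, and therefore $C^\perp$. Finally, for $\eta\in C^\perp$ and $y\in\cN_0$ the vector \eqref{eq:modC} also lies in $C^\perp$, so it vanishes.
\end{proof}

Define the \emph{exit spaces}
\[
Z_i=\overline{\spn}\,\cM_iC\ominus C,\qquad Z=\bigoplus_{i=1}^nZ_i .
\]
They are right $\cN$-modules. By Lemma~\ref{lem:stable} we have $\overline{\spn}\,\cM_iC=H_i\otimes\Pi_i^\perp C$. Thus \eqref{eq:split} gives a decomposition into left $\cM_i$-modules
\begin{equation}\label{eq:two}
H=(C\oplus Z_i)\oplus(H_i\otimes\Pi_i^\perp C^\perp).
\end{equation}

\begin{proposition}\label{prop:trees}
We have $Z_i\subseteq\Pi_iH$, and multiplication $w\otimes\zeta\mapsto w\zeta$ is a unitary map of right $\cN$-modules
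\[
\bigoplus_{i=1}^nF_i\otimes Z_i\longrightarrow C^\perp .
\]
\end{proposition}

\begin{proof}
Since $1\in C$, the space $C^\perp$ is the orthogonal sum of the $\Pi_jC^\perp$. Removing $C$ and $\Pi_i^\perp C^\perp$ from \eqref{eq:two} we find
\begin{equation}\label{eq:rec}
\Pi_iC^\perp=Z_i\oplus\bigoplus_{j\ne i}\mathring H_i\otimes\Pi_jC^\perp .
\end{equation}
Apply this identity $m$ times. We obtain the summands of $\bigoplus_j F_j\otimes Z_j$ whose first leg has length less than $m$, and a remainder consisting of tensors of length greater than $m$. The remainders decrease to $\{0\}$. The resulting unitary is the product on elementary tensors of bounded elements. By continuity it agrees everywhere with the product $L^2\times L^2\to L^1$.
\end{proof}

Let $\Gamma:H\to H\otimes Z$ be the inverse of this unitary on $C^\perp$, extended by zero on $C$. It is a right $\cN$-module map. It also intertwines the left actions up to a polynomial error.

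\begin{lemma}\label{lem:Gamma}
Under Assumption~\ref{ass}, for $y\in\cP_{\le d}$ and $\eta\in H$,
\[
\Gamma(y\eta)-(y\otimes1)\Gamma\eta\in\cP_{\le d}\otimes Z .
\]
\end{lemma}

\begin{proof}
By the Leibniz rule it suffices to treat $y=x_i$. The second summand of \eqref{eq:two} is spanned by vectors $hw\zeta$ with $h\in\cM_i$, $w\in F_j$ a reduced word, $\zeta\in Z_j$ and $w\zeta\in\Pi_i^\perp H$. For these $hw\in F_j$ and $\Gamma(hw\zeta)=hw\otimes\zeta$, so $\Gamma$ commutes with $x_i$ on this summand. The first summand is invariant under $x_i$ and is mapped into $1\otimes Z_i$. There the difference lies in $\spn\{1,x_i\}\otimes Z_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:schreier}]
Suppose $C\ne H$. Then $Z_j\ne0$ for some $j$. Choose $i\ne j$ and let $Y=\{\eta^*\mid\eta\in\mathring H_i\otimes Z_j\}$. This is a nonzero left $\cN$-submodule of $H$ contained in $F_j$. By Proposition~\ref{prop:trees}, multiplication embeds $Y\otimes Z_j$ isometrically into $H$, and it is a bimodule map. So (b) holds.

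Let $\cD\subseteq\cN$ be diffuse, and consider a $\cD$-subbimodule of $Y\otimes Z_j$ of finite right dimension. Apply $\id\otimes\Tr$ to its projection, where $\Tr$ is the trace on the commutant of $\cD$ on $Z_j$. The result is a positive trace class operator on $Y$ commuting with $\cD$, hence zero. So the subbimodule is zero. Every one-sided quasi-normalizer of $\cD$ generates a $\cD$-bimodule of finite right dimension, and is therefore orthogonal to $Y\otimes Z_j$. These elements cannot be dense.
\end{proof}

\section{Resolvents and finite modules}\label{sec:finite}

From now on Assumption~\ref{ass} is in force.

\subsection{Resolvents inside the spectrum}

The next result says that multiplication by a polynomial cannot remove the singularity of a resolvent, except by cancelling it.

\begin{proposition}\label{prop:resolvent}
Let $Q\in\cP$ be self-adjoint with distribution $\mu$. Suppose that $Q$ involves at least two variables and that its centralizer is $\IC[Q]$. Then for $\mu$-almost every $\lambda$,
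\[
\eta\in H,\quad(Q-\lambda)\eta\in\cP\qquad\Longrightarrow\qquad\eta\in\cP .
\]
\end{proposition}

\begin{proof}
By the differentiation theorem for measures, $\varepsilon/\mu([\lambda-\varepsilon,\lambda+\varepsilon])$ stays bounded as $\varepsilon\to0$ for $\mu$-almost every $\lambda$. For such $\lambda$ we have $\int(t-\lambda)^{-2}d\mu(t)=\infty$. In view of Theorem~\ref{thm:quoted} we may therefore assume that $c=Q-\lambda$ is irreducible and $c^{-1}\notin H$. Put $d=\deg c$ and
\[
S=\{\eta\in H\mid c\eta\in\cP\},\qquad I=cS .
\]
Then $S$ is invariant under right multiplication by $\cP$ and, by \eqref{eq:right}, under every $\Pi_i'$. The set $I$ is a right ideal of $\cP$ which does not contain $1$. Let $I^\circ$ be the space of linear functionals on $\cP$ vanishing on $I$.

Suppose that $\eta\in S\setminus\cP$ and put $y=c\eta$. As $c$ is injective, $y\notin c\cP$. For $w\in\cP$,
\[
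\Pi_i'(yw)-y\,\Pi_i'w=\bigl(\Pi_i'(c\eta w)-c\,\Pi_i'(\eta w)\bigr)+c\bigl(\Pi_i'(\eta w)-\eta\,\Pi_i'w\bigr),
\]
and the last term lies in $I$. Apply $f\in I^\circ$ and use \eqref{eq:right} on the other two terms. With $v=(f\otimes\id)\nabla_ic$ and $v'=(f\otimes\id)\nabla_iy$ we get $\varphi(v'w)=\varphi(v\eta w)$ for all $w\in\cP$, that is, $v'=v\eta$. Hence the polynomial matrix below annihilates the column $(\eta,-1)^t$, and by Theorem~\ref{thm:quoted}(i) it factors over $\cP$:
\[
\begin{bmatrix}c&y\\v&v'\end{bmatrix}
=\begin{bmatrix}c_1\\b_1\end{bmatrix}\begin{bmatrix}c_2&b_2\end{bmatrix}.
\]
If $c_2$ were constant, then $y\in c\cP$. So $c_1$ is constant by irreducibility, and $v\in\cP c$. Since $\deg v\le d$, we have shown that
\begin{equation}\label{eq:slice}
(f\otimes\id)\nabla_ic\in\IC c\qquad\text{for all }f\in I^\circ\text{ and all }i .
\end{equation}

Consider the spaces $G_i=\{(f\otimes\id)\partial_ic\mid f\in I^\circ\}\subseteq\cP_{\le d-1}$. There is $f\in I^\circ$ with $f(1)=1$, and for it $\sum_ix_i(f\otimes\id)\partial_ic$ has the same part of degree $d$ as $c$. Hence $G_i\ne0$ for some $i$. Because $I$ is a right ideal, $f(\,\cdot\,x_i)\in I^\circ$ whenever $f\in I^\circ$. So \eqref{eq:partial} and \eqref{eq:slice} give $x_iG_i\subseteq G_i\oplus\IC c$. The induced linear map of $G_i$ has an eigenvector, which means that
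\[
(x_i-t)g=\kappa c
\]
for some $g\ne0$ and scalars $t,\kappa$. Then $\kappa\ne0$, and irreducibility forces $g$ to be constant. Thus $c\in\IC[x_i]$, contrary to our hypothesis.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:core}}

\emph{Reduction.} Let $\IC[Q_0]$ be the centralizer of $Q$. It is closed under adjoints, so $Q_0^*$ is an affine function of $Q_0$. Passing to the real or imaginary part we may take $Q_0$ self-adjoint. Write $Q=p(Q_0)$. The closure of $\sum_{j<\deg p}Q_0^jX$ has finite dimension, contains $X$ and is invariant under $Q_0$. We may therefore assume that $Q=Q_0$, so that Proposition~\ref{prop:resolvent} applies. Let $d=\deg Q$.

\emph{Step 1. We show that $\Gamma X\subseteq1\otimes Z$.}
Let $L$ be the completion of the space of bounded module maps $B:X\to Z$ in the norm $\Tr(B^*B)^{1/2}$. This norm is finite because $\dim_\cN X<\infty$. Expand $T=\Gamma|_X=\sum_ww\otimes T_w$ over reduced words. Since
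\[
\sum_w\Tr(T_w^*T_w)=\Tr(T^*T)\le\dim_\cN X,
\]
we may regard $T$ as a vector of $H\otimes L$.

The formula $DB=B\circ Q|_X$ defines a bounded self-adjoint operator on $L$, and $f(D)B=B\circ f(Q)|_X$ for bounded Borel functions $f$. Hence $L$ is a direct sum of spaces $L^2(E,\mu)$, with $E$ a Borel set, on which $D$ is multiplication by $\lambda$. Lemma~\ref{lem:Gamma} says that
\[
(Q\otimes1-1\otimes D)T\in\cP_{\le d}\otimes L .
\]
Each component of $T$ is thus an $H$-valued function with $(Q-\lambda)T(\lambda)\in\cP_{\le d}$ almost everywhere. By Proposition~\ref{prop:resolvent}, $T(\lambda)$ is a polynomial, and comparing degrees shows that it is a constant. Therefore $T\in1\otimes L$.

\emph{Step 2. We construct $q$.}
Let $p_i$ be the projection of $H$ onto $Z_i$ and let $\eta\in X$. By Step~1, $\eta\in C\oplus Z$, and $\eta$ is orthogonal to $wZ_i$ for every reduced word $w\in F_i$, $w\ne1$. Equivalently $p_i(w^*\eta)=0$ for these $w$, and so
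\[
p_i(y\eta)=p_i\bigl((\varphi(y)+\Pi_iy)\eta\bigr),\qquad y\in\cP .
\]
Since $Q\eta\in X$, we also have $p_i(w^*Q\eta)=0$. Taking $y=w^*Q$ we obtain
\begin{equation}\label{eq:qiw}
p_i(q_{i,w}\,\eta)=0,\qquad q_{i,w}=\sum_{w'}\langle Q,ww'\rangle w',
\end{equation}
where $w'$ runs over $1$ and the reduced words beginning with a letter of type $i$.

Let $w$ be a reduced word of maximal length $m$ occurring in $Q$, and let $j$ be the type of its last letter. For $i\ne j$ the polynomial $q_{i,w}$ is a nonzero constant, so $p_i\eta=0$. Hence $X\subseteq C\oplus Z_j$. If $m=1$, this holds for two different indices $j$, and we take $q=1$. If $m\ge2$, let $w_0$ be $w$ without its last letter and put $q=q_{j,w_0}$. By maximality of $m$ this is a nonzero element of $\IC[x_j]$. It preserves $C\oplus Z_j$, and \eqref{eq:qiw} shows that $qX\subseteq C$.

Left multiplication by $q$ is an injective module map, so $\dim_\cN X\le\dim_\cN C$. \qed

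\section{Irreducibility and the index}\label{sec:irr}

In this section and the next we assume that $P_1P_2\ne P_2P_1$.

\subsection{The derivations are not inner}

We identify $u\otimes v\in\cM\otimes\cM^{\mathrm{op}}$ with the rank one operator $uev$ on $H$. This identifies $L^2(\cM\bar\otimes\cM^{\mathrm{op}})$ with the Hilbert--Schmidt operators. Formula \eqref{eq:right} becomes $[\Pi_i',y]=\nabla_iy$, and the commutator $[a,\cdot\,]$ becomes left multiplication by
\[
D_a=a\otimes1-1\otimes a .
\]
By Corollary~\ref{cor:integer}, square matrices over $\cP\otimes\cP^{\mathrm{op}}$ have integer rank. In particular $D_a$ is invertible for every nonconstant $a\in\cP$.

\begin{lemma}\label{lem:outer}
There are nonconstant $a_1,a_2\in\cN_0$ and an index $i$ such that
\[
\Delta_i=D_{a_1}^{-1}\nabla_ia_1-D_{a_2}^{-1}\nabla_ia_2
\]
is invertible.
\end{lemma}

\begin{proof}
Order the monomials by degree and then lexicographically, so that leading monomials are multiplicative. By Theorem~\ref{thm:quoted}(iv) the dimension of $\cN_0\cap\cP_{\le d}$ grows exponentially in $d$. Hence there are $y_1,y_2\in\cN_0$ without constant term whose leading monomials $w_1\ne w_2$ have the same degree $s\ge1$. Put $a_l=y_l^s$. Then $a_l$ lies in the ideal $J$ spanned by the monomials of degree at least $s$.

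Row operations show that
\[
\rank\begin{bmatrix}D_{a_1}&\nabla_ia_1\\D_{a_2}&\nabla_ia_2\end{bmatrix}=1+\rank\Delta_i .
\]
So each $\Delta_i$ is zero or invertible. Suppose that all of them are zero. Evaluate the right legs of the matrix in a faithful matrix representation of $(\cP/J)^{\mathrm{op}}$. By Lemma~\ref{lem:rank} the normalized rank is still at most $1$. As $D_{a_l}$ turns into $a_l\otimes1$, the same row operations give
\begin{equation}\label{eq:modJ}
(a_1^{-1}\otimes1)\nabla_ia_1=(a_2^{-1}\otimes1)\nabla_ia_2\qquad\text{modulo $J$ in the right leg.}
\end{equation}

For a monomial $w$, let $a/w$ be obtained from $a$ by keeping the monomials with suffix $w$ and deleting this suffix. By \eqref{eq:partial} the coefficient of $w$ in the right leg of $\nabla_ia$ is
\[
(a/x_iw)\,x_i-a/w\quad\text{if $w$ begins with $x_i$},\qquad (a/x_iw)\,x_i\quad\text{otherwise}.
\]
Since $x_i$ is invertible, \eqref{eq:modJ} and induction on the degree give $a_1^{-1}(a_1/w)=a_2^{-1}(a_2/w)$ for all $w$ of degree at most $s$. The matrix $[a_l/w]$, with $l=1,2$ and $\deg w=s$, therefore has rank one. By Theorem~\ref{thm:quoted}(i) we can write $a_l/w=c_lb_w$ with polynomials $c_l,b_w$. Consequently
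\[
a_l=c_lb,\qquad b=\sum_{\deg w=s}b_ww .
\]
The leading monomial of $b$ has degree at least $s$ and is a suffix of both $w_1^s$ and $w_2^s$. This implies $w_1=w_2$, a contradiction.
\end{proof}

\subsection{The relative commutant}

\begin{proposition}\label{prop:irr}
We have $\cN'\cap\cM=\IC$. In particular $\cN$ is a $\mathrm{II}_1$ factor.
\end{proposition}

\begin{proof}
Let $z\in\cN'\cap\cM$, take $i$ from Lemma~\ref{lem:outer} and put $Y=[\Pi_i',z]\in B(H)$. By the Jacobi identity,
\begin{equation}\label{eq:jacobi}
[a,Y]=D_z\nabla_ia,\qquad a\in\cN_0,
\end{equation}
which is an operator of finite rank. We do not know that $Y$ is Hilbert--Schmidt, so we approximate it.

Let $u_l$ be the Cayley transform of $P_l$. For bounded operators put
\[
\delta X=(X-u_lXu_l^*)_{l=1}^k,\qquad
\delta^*(X_l)_{l=1}^k=\sum_l(X_l-u_l^*X_lu_l),\qquad
\Psi=1-\frac{\delta^*\delta}{4k}.
\]
The map $\Psi$ is a convex combination of conjugations by unitaries of $\cN$. On Hilbert--Schmidt operators $\delta^*$ is the adjoint of $\delta$, and $\Psi$ is a positive contraction. It has no fixed vector there, because $P_1$ has no eigenvectors. So its powers tend strongly to zero on that space.

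For $z_0\in\cP$, $a,b\in\cM$ and a unitary $u\in\cM$ we have
\[
\bigl|\langle u[\Pi_i',z-z_0]u^*a,b\rangle\bigr|\le2\|z-z_0\|_2\|a\|\|b\| .
\]
As $[\Pi_i',z_0]$ has finite rank and $\cP$ is dense in $H$, it follows that $\Psi^mY\to0$ in the weak operator topology.

The entries of $\delta Y$ have finite rank. Hence $X_m=Y-\Psi^mY=\frac1{4k}\sum_{j<m}\Psi^j\delta^*\delta Y$ is Hilbert--Schmidt. Moreover
\[
\delta\Psi^mY=\Bigl(1-\frac{\delta\delta^*}{4k}\Bigr)^m\delta Y
\]
converges in Hilbert--Schmidt norm, since powers of a positive contraction converge strongly. By the previous paragraph the limit is zero. Thus $[u_l,X_m-Y]\to0$ in this norm. The commutator with $P_l$ is obtained from the commutator with $u_l$ by multiplication on both sides with fixed bounded operators. Hence $[a,X_m-Y]\to0$ for all $a\in\cN_0$.

By \eqref{eq:jacobi} this means $D_aX_m\to D_z\nabla_ia$ in $L^2$. Since $D_z$ commutes with $D_a$, we get $X_m\to D_zD_a^{-1}\nabla_ia$ in measure for every nonconstant $a\in\cN_0$. Comparing $a=a_1$ with $a=a_2$ yields $D_z\Delta_i=0$. Therefore $D_z=0$ and $z$ is a scalar. The factor $\cN$ is finite and infinite-dimensional, so it is of type $\mathrm{II}_1$.
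\end{proof}

\subsection{The quasi-normalizer}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts (ii) and (iii)]
The nonzero self-adjoint polynomial $Q=\mathrm i[P_1,P_2]$ vanishes at commuting arguments, so it involves at least two variables. By Theorem~\ref{thm:core}, every $\cN$-subbimodule of $H$ of finite right dimension has dimension at most $\dim_\cN C\le r$. These bimodules form a directed family. Hence there is a largest one, say $X$, and $1\in X$. Let $f$ be the projection onto $X$.

The normal functional $y\mapsto\Tr(fy)$ on $\cM$ is invariant under conjugation by unitaries of $\cN$. By Proposition~\ref{prop:irr} it is a multiple of $\varphi$. Let $y\in\tN$, with $\cN y\subseteq\sum_jy_j\cN$. The bimodule generated by $yX$ lies in the closure of $\sum_jy_jX$, so it has finite dimension. Thus $yf=fyf$, and
\[
\Tr(fyy^*f)=\Tr(fy^*yf)=\Tr(fy^*fyf)=\Tr(fyfy^*f).
\]
It follows that $fy(1-f)=0$. So $\tN$ is contained in the von Neumann algebra $\cB=\{f\}'\cap\cM$. This algebra contains $\cN$ and is therefore a factor. Since $1\in X$ we have $L^2(\cB)\subseteq X$, and
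\begin{equation}\label{eq:bound}
[\cB:\cN]\le\dim_\cN C\le r .
\end{equation}
Hence $\cB$ is a finitely generated right $\cN$-module and $\cB\subseteq\tN$. This proves (ii).

If $C=H$, then $[\cM:\cN]\le r$. Otherwise consider the bimodule $Y\otimes Z_j$ from the proof of Theorem~\ref{thm:schreier}. As $\mathring H_i$ is infinite-dimensional, it is an infinite multiple of a nonzero normal representation of the factor $\cN\bar\otimes\cN^{\mathrm{op}}$. It therefore contains $L^2(\cN)\otimes L^2(\cN)$, which has infinite right dimension. This proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
In (i) the algebra $\cB$ is a factor of finite index over $\cN$. So $\cB\subseteq\tN$, and the Pimsner--Popa inequality applies. In (ii) put $\cD=\cN\cap\cB$ and write $\cN=\sum a_j\cD$ and $\cB=\sum b_l\cD$. Then $\cN\cB\subseteq\sum a_jb_l\cN$, so again $\cB\subseteq\tN$. In (iii) we have $\cN u^*\subseteq u^*\cN$, hence $u\in\tN$. Thus $u\cN u^*$ and $\cN$ have the same finite index in $\tN$, and they coincide. For a normalizing unitary $v$ the element $v^*\E_\cN[v]$ commutes with $\cN$, so either $v\in\cN$ or $\E_\cN[v]=0$. Different cosets therefore give orthogonal submodules of $L^2(\tN)$ of dimension one.
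\end{proof}

\section{First exits and non-amenability}\label{sec:amen}

To finish the proof of Theorem~\ref{thm:main} we suppose that $\cN$ is amenable and derive a contradiction.

\subsection{The representation at infinity}

Composing a conditional expectation $B(H)\to\cN$ with $\varphi$ gives a state $\Phi$ which extends $\varphi|_\cN$ and satisfies $\Phi(aT)=\Phi(Ta)$ for $a\in\cN$. On the compact operators $\Phi$ is given by a trace class operator commuting with $\cN$, so it vanishes there.

Let $\xi$ be the cyclic vector of the GNS representation of $\Phi$. The formula $\rho(a)T\xi=Ta\xi$ defines a normal right action of $\cN$ which commutes with $B(H)$ and satisfies $\|\rho(a)T\xi\|\le\|T\|\|a\|_2$. Let $K$ be the cyclic subspace generated by $\xi$ under the operators $x_i$ and $\Pi_i$. It is separable and invariant under $\rho(\cN)$. On $K$ we have relation \eqref{eq:toeplitz} for $h\in\IC[x_i]$, together with
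\[
\sum_i\Pi_i=1,\qquad P_l\xi=\rho(P_l)\xi .
\]
For a letter $h$ of type $i$ put $S_h=h\Pi_i^\perp$. By \eqref{eq:toeplitz} this is a partial isometry with initial space $\Pi_i^\perp K$ and range in $\Pi_iK$. The ranges of different $S_h$ are orthogonal. Multiplication defines isometries $U_i:H_i\otimes\Pi_i^\perp K\to K$ which intertwine the actions of $x_i$.

\begin{lemma}\label{lem:onto}
Each $U_i$ is unitary. Equivalently, $\sum_hS_hS_h^*=1$ on $K$.
\end{lemma}

\begin{proof}
Let $K'$ be the orthogonal complement of the range of $U_i$. It is contained in $\Pi_iK$, invariant under $x_i$ and $\rho(\cN)$, and orthogonal to the range of every $S_h$. For a reduced word $w=h_1\cdots h_m\in F_i$ and $\kappa\in K'$ we have $w\kappa=S_{h_1}\cdots S_{h_m}\kappa$. Multiplication therefore identifies $F_i\otimes K'$ with a subspace of $K$ invariant under all $x_j$, all $\Pi_j$ and $\rho(\cN)$. If $K'\neq0$, the component $\xi'$ of the cyclic vector $\xi$ in this subspace is nonzero, and $P_l\xi'=\rho(P_l)\xi'$.

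Write $K'=\int^\oplus K_t$ according to the spectral decomposition of $x_i$. On $F_i\otimes K_t$ the variables act on the first leg only. They act by left multiplication, except that $x_i$ sends $1$ to $t1$. The operators $\rho(P_l)$ are decomposable and act on the second leg. So the partial trace over $F_i$ of $\langle\cdot,\xi_t'\rangle\xi_t'$ is a trace class operator on $K_t$ commuting with them. Taking spectral projections and restricting to a suitable set of $t$, we find a nonzero $\rho(\cN)$-invariant subspace whose nonzero fibres all have the same finite dimension $m$. This gives a unital homomorphism from $\cN^{\mathrm{op}}$ to the $m\times m$ matrices over an abelian algebra, which is impossible for a $\mathrm{II}_1$ factor.
\end{proof}

\subsection{The first exit map}

Let $\cA=W^*(P_1)$, a diffuse abelian algebra. Let $W\subseteq K$ be the right $\cA$-module generated by the finitely many vectors $\Pi_iv\xi$, where $1\le i\le n$ and $v\in\Sigma$. Its projection $f$ commutes with every $\Pi_i$ and with $\rho(\cA)$, and $\Sigma\xi\subseteq W$.

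\begin{lemma}\label{lem:exit}
For all letters $h_1,\dots,h_m$ we have $S_{h_m}^*\cdots S_{h_1}^*\xi\in W$.
\end{lemma}

\begin{proof}
We remove letters from a vector until it first leaves $W$, and record the removed word. That is, define $\Lambda:K\to H\otimes W^\perp$ by
\[
\Lambda\eta=1\otimes(1-f)\eta+\sum_{m\ge1}\ \sum_{h_1\cdots h_m\text{ reduced}}h_1\cdots h_m\otimes(1-f)S_{h_m}^*f\cdots S_{h_1}^*f\eta .
\]
By Lemma~\ref{lem:onto} this is a contraction. It commutes with $\rho(\cA)$ and maps $\Pi_i^\perp K$ into $\Pi_i^\perp H\otimes W^\perp$. For $\eta\in W$, splitting off the first letter in $\Lambda\Pi_i\eta$ gives
\[
\Lambda\eta=\Lambda\Pi_i^\perp\eta+\sum_{h\text{ of type }i}(h\otimes1)\Lambda S_h^*\eta=(1\otimes\Lambda)U_i^*\eta,
\]
where the last expression is read through \eqref{eq:split}. The operator $(1\otimes\Lambda)U_i^*$ intertwines the actions of $x_i$. Hence $\Lambda(x_i\eta)=(x_i\otimes1)\Lambda\eta$ whenever both $\eta$ and $x_i\eta$ lie in $W$.

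By induction on the degree, $\Lambda(v\xi)=(v\otimes1)\Lambda\xi$ for all $v\in\Sigma$. Therefore
\[
(P_1\otimes1)\Lambda\xi=\Lambda(P_1\xi)=(1\otimes\rho(P_1))\Lambda\xi .
\]
Since $P_1$ has no eigenvectors in $H$, we get $\Lambda\xi=0$. Induction on $m$ proves the claim for reduced words. For the other words the vector in question is zero.
\end{proof}

\subsection{End of the proof of Theorem~\ref{thm:main}}

For $X\in B(K)$ put
\[
\Theta(X)=\sum_hS_hXS_h^*,\qquad X_{(j)}=\frac1j\sum_{m=1}^j\Theta^m(X),\qquad
\sigma(X)=\lim_{j\to\omega}\langle X_{(j)}\xi,\xi\rangle,
\]
where $\omega$ is a free ultrafilter. The map $\Theta$ is unital, positive and $\rho(\cN)$-bimodular. Hence $\sigma$ is a state with $\sigma\circ\rho=\varphi$. Lemma~\ref{lem:exit} gives $\sigma(f)=1$.

We claim that $\sigma$ is central for $\rho(\cN)$. For $m\ge1$ the operator $\Theta^m(X)$ commutes with each $\Pi_i$, and with $S_hS_{h'}^*$ when $h,h'$ have the same type. It therefore commutes with $\Pi_ix_i\Pi_i$. Moreover $\Theta^{m+1}(X)S_h=S_h\Theta^m(X)$. Now
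\[
x_i=\varphi(x_i)\Pi_i^\perp+\Pi_ix_i\Pi_i+\beta(S_h+S_h^*),
\]
where $h$ is the letter of type $i$ and degree one, and $\beta$ is a real constant. It follows that $\|[X_{(j)},x_i]\|\to0$. Together with $P_l\xi=\rho(P_l)\xi$ this yields $\sigma(X\rho(P_l))=\sigma(\rho(P_l)X)$. The identity extends to $\cN_0$, and then to $\cN$ by the Cauchy--Schwarz inequality, because $\sigma\circ\rho=\varphi$.

Let $\eta_1,\dots,\eta_s$ be the generators $\Pi_iv\xi$ of $W$, and let $L_j:L^2(\cN)\to K$ be the bounded module maps $a\mapsto\rho(a)\eta_j$. With $e_\cA$ the projection onto $L^2(\cA)$, put
\[
T=\sum_jL_je_\cA L_j^* .
\]
This positive operator commutes with $\rho(\cA)$ and has support $f$. As $W$ is finitely generated, $f\rho(\cA)'f$ is a finite sum of matrix algebras over corners of its centre $\rho(\cA)f$. The state $\sigma$ is normal on this centre, hence on the whole algebra. Since $\sigma(f)=1$, we conclude that $\sigma(T)>0$.

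Given $m$, split $1$ into $m$ projections of $\cA$ of equal trace, and let $u\in\cN$ be a unitary permuting them cyclically. Then $\E_\cA[u^l]=0$ for $0<l<m$. The spaces $L^2(\cA)u^l$, $0\le l<m$, are thus orthogonal, and
\[
m\,\sigma(T)=\sigma\Bigl(\sum_{l=0}^{m-1}\rho(u^l)T\rho(u^l)^*\Bigr)\le\Bigl\|\sum_jL_jL_j^*\Bigr\| .
\]
This fails for large $m$. So $\cN$ is not amenable, and with Proposition~\ref{prop:irr} part (i) is proved. \qed

\section{Examples}\label{sec:ex}

\subsection{Commutator and anti-commutator}

Let $a,b$ be free with atomless distributions, and take $P_1=ab+ba$ and $P_2=\mathrm i(ab-ba)$. Then $\cN=W^*(ab)$ is an irreducible non-amenable subfactor of $W^*(a,b)$. Here $\Sigma=\{1,a,b,ab,ba\}$. The last two suffixes lie in $\cN$, so the core is generated by $1,a,b$, and \eqref{eq:bound} gives $[\tN:\cN]\le3$.

\subsection{A variable and a commutator}\label{ex:lie}

With $a,b$ as before, take $P_1=a$ and $P_2=\mathrm i(ab-ba)$. The algebra $\cN_0$ does not contain $b$, as one sees by evaluating at scalars. However, the $W^*(a)$-bimodule generated by $b-\varphi(b)$ is $L^2(\mu_a\otimes\mu_a)$, and the commutator corresponds to a nonzero multiple of the function $s-t$. This function vanishes only on a null set, so it generates the bimodule. Hence $b\in\cN$ and $\cN=\cM$.

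\subsection{Rotations of a circular element}\label{ex:circ}

Let $c=x_1+\mathrm ix_2$ with $x_1,x_2$ free and standard semicircular. In the polar decomposition $c=u|c|$, the element $u$ is a Haar unitary free from $|c|$ \cite{VDN}. Put $b_j=u^{-j}|c|u^j$, so that $c^j=u^jb_{j-1}\cdots b_0$. By induction on $j$,
\[
\cN_m:=W^*(c^m,\ c^{*j}c^j\mid1\le j\le m)=W^*(u^m,b_0,\dots,b_{m-1}).
\]
This algebra is normalized by $u$ and fixed by the rotation $c\mapsto\exp(2\pi\mathrm i/m)\,c$. Hence $\cM$ is the orthogonal sum of the $u^j\cN_m$, $0\le j<m$, and $[\cM:\cN_m]=m$. So every positive integer occurs as an index, and no bound can be independent of the polynomials.

The infinitely many polynomials $c^{*j}c^j$ and $c^jc^{*j}$ generate $W^*(b_j\mid j\in\mathbb Z)\cong L(\IF_\infty)$. This is a regular subfactor of infinite index, so finiteness is essential in Theorem~\ref{thm:main}(ii). By \cite{OpenAI} the same subfactor is isomorphic to $L(\IF_2)$, and is thus generated by two self-adjoint elements. So polynomiality is essential too.

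\subsection{Semicircular and Bernoulli}

Let $a$ be standard semicircular and free from a symmetric Bernoulli variable $b$, a pair also considered in \cite{L S}. Then $a$ and $bab$ are free semicircular variables, and so are $a+bab$ and $a-bab$. The polynomials
\[
P_1=(ab+ba)^2=(a+bab)^2,\qquad P_2=-(ab-ba)^2=(a-bab)^2
\]
do not commute with each other, but both commute with $b$. Irreducibility can therefore fail in the presence of atoms.

\appendix

\section{Ranks of matrices with operator coefficients}\label{app}

The following lemma adapts the argument of \cite[Section~3]{MSY} to operator coefficients. For scalar coefficients, a more general minimality property of free variables is proved in \cite{ACSY}.

\begin{lemma}\label{lem:rank}
Let $y=(y_1,\dots,y_n)$ be a tuple of $*$-free self-adjoint or unitary elements with atomless distributions. Let $y'$ be any $n$-tuple in a tracial von Neumann algebra. For every tracial von Neumann algebra $\cB$ and every $T\in M_m(\cB)\otimes\IC\langle X_1,\dots,X_n\rangle$,
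\[
\rank T(y')\le\rank T(y).
\]
\end{lemma}

\begin{proof}
Adding identity blocks and performing elementary row and column operations changes both ranks by the same amount. So we may assume that $T=\sum_{j=0}^nA_j\otimes X_j$ is linear, where $X_0=1$. Let $H$ be the $L^2$-space of $W^*(y)$. Then $T(y)$ acts on $E\otimes H$, where $E=L^2(\cB)^m$.

Let $E_1\subseteq E$ be the smallest closed subspace with $\ker T(y)\subseteq E_1\otimes H$, and let $E_2$ be the closure of $\sum_jA_jE_1$. Both are right $\cB$-modules. An evaluation of $T$ on any $L^2$-space $H'$ maps $E_1\otimes H'$ into $E_2\otimes H'$. Its kernel therefore has dimension at least $\dim_\cB E_1-\dim_\cB E_2$. To see that $T(y)$ attains this bound, it suffices to show that $T(y)(E_1\otimes H)$ is dense in $E_2\otimes H$.

Let $g\in E_2\otimes H$ be orthogonal to this image and let $f\in\ker T(y)$. Define trace class operators $t_j$ on $H$ by
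\[
\Tr(Xt_j)=\langle(A_j\otimes X)f,g\rangle,\qquad X\in B(H).
\]
We have $\langle(1\otimes X)T(y)f,g\rangle=0=\langle T(y)(1\otimes X)f,g\rangle$. Hence $t_0=-\sum_{j\ge1}y_jt_j$ and
\[
\sum_{j\ge1}\Tr([X,y_j]t_j)=0 .
\]
Take $X=R\,\Pi_i'R'$, where $R,R'$ are right multiplications. By \eqref{eq:comm} we get $\Tr([y_i,ReR']t_i)=0$. The operators $ReR'$ span a dense subspace of the compact operators, so $t_i$ commutes with $y_i$. As $W^*(y_i)$ is diffuse, $t_i=0$ for $i\ge1$, and then also $t_0=0$. The vectors $(A_j\otimes X)f$ span a dense subspace of $E_2\otimes H$, so $g=0$.
\end{proof}

\begin{corollary}\label{cor:integer}
Under Assumption~\ref{ass}, every square matrix over $\cP\otimes\cP^{\mathrm{op}}$ has integer rank over $\cM\bar\otimes\cM^{\mathrm{op}}$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:rank}, applied in both directions, we may replace the variables by free Haar unitaries without changing the rank. We do so first in one tensor leg and then in the other. The result is a matrix over $\IC[\IF_n\times\IF_n]$. This group is locally indicable. For locally indicable groups, all matrices over the complex group algebra have integer von Neumann rank, by the theorem of Jaikin-Zapirain and L\'opez-\'Alvarez \cite{JL}.
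\end{proof}

\end{document}
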